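\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lo}{\stackrel{l}{\longrightarrow}}
\newcommand{\gl}{\stackrel{g}{\longrightarrow}}
\numberwithin{equation}{section}

\title{The Exact All-to-All Time of the All-Port Swapped Dragonfly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Swapped Dragonfly $D3(K,M)$ has $KM^2$ routers, each with $K$ global and $M-1$ local ports. Draper's all-to-all exchange on this network takes $KM^2/\gcd(K,M)$ rounds. Here the minimum time of the exchange is determined for all $K\ge1$ and $M\ge2$, and for any number $\lambda$ of packets per ordered pair of routers. It is assumed that a link carries one packet per step in each direction, that all ports work at once, and that routers can store any number of packets. There are three cases:
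\begin{itemize}
\item If $2K\le M$, the minimum is $\lambda M^2$ steps.
\item If $2K\ge M+2$, the minimum is $\lambda K(2M-1)$ steps.
\item If $2K=M+1$, the minimum is $\lambda M^2+\lceil 2\lambda(M^2-M-1)/(3M-1)\rceil$ steps, except on $D3(2,3)$, where it is $\lceil 31\lambda/3\rceil$.
\end{itemize}
The common factor is also unnecessary under Draper's stricter rules, in which packets follow source-vectors and are never queued. For $\lambda=1$ the least number of rounds is then $KM^2/\min(K,M)$, and for every $\lambda$ there is a conflict-free pipeline of $\lambda\max(M^2,2KM)+2$ steps.
\end{abstract}

\section{Introduction}

This paper finds the fastest all-to-all exchange on the Swapped Dragonfly, a variant of the Dragonfly \cite{Kim} introduced by Draper \cite{DraS}. The routers of $D3(K,M)$ are the triples $(c,d,p)\in\Z_K\times\Z_M\times\Z_M$. Router $(c,d,p)$ lies in \emph{cabinet} $c$ and \emph{drawer} $(c,d)$. The local and global links are
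$$(c,d,p)\lo(c,d,p')\quad(p'\ne p),\qquad\qquad (c,d,p)\gl(c',p,d)\quad(c'\in\Z_K).$$
Links are directed, and two opposite links form an \emph{edge}. The global link from $(c,d,d)$ to itself is a loop. It is kept to make the counting uniform, and a packet that uses it stays where it is. Throughout, $K\ge1$ and $M\ge2$.

In an \emph{exchange of multiplicity $\lambda$}, every router has $\lambda\ge1$ distinct packets for every router. A packet addressed to its own source need not move. As in \cite[\S7]{DraS}, each link carries at most one packet in a \emph{step}, and a router may use all its ports in the same step. Packets are not split or combined. They may wait at routers in any number, except in Section \ref{sec:vec}. An exchange among $n$ nodes, with equally many attached to each router, has $\lambda=(n/KM^2)^2$.

Draper first gave an exchange in $KM^2$ rounds \cite{DraS}. Theorem 3 of \cite{DraF} reduces this to $KM^2/s$ rounds, or $n^2/(KM^2s)$ rounds for $n$ nodes, when $s$ divides both $K$ and $M$. The following theorem replaces that upper bound by the optimum.

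\begin{theorem}\label{thm:main}
In the model above, the minimum number of steps in an exchange of multiplicity $\lambda$ on $D3(K,M)$ is $\lceil\lambda\tau\rceil$, where
$$
\tau=\begin{cases}
M^2 & \text{if } 2K\le M,\\[2pt]
K(2M-1) & \text{if } 2K\ge M+2,\\[2pt]
M^2+\dfrac{M^2-M-1}{K+M-1} & \text{if } 2K=M+1 \text{ and } K\ge3,\\[8pt]
31/3 & \text{if } (K,M)=(2,3).
\end{cases}
$$
\end{theorem}

In every case $\tau\le\max(M^2,2KM)=KM^2/\min(K,M/2)$, whether or not $K$ and $M$ have a common factor. For example, on $D3(15,16)$ the theorem of \cite{DraF} gives $3840$ rounds, and the optimum is $465$ steps.

The \emph{standard path} from $(c,d,p)$ to $(c',d',p')$ is the $lgl$ path of \cite{DraS},
\begin{equation}\label{eq:std}
(c,d,p)\lo(c,d,d')\gl(c',d',d)\lo(c',d',p').
\end{equation}
Its hops will be called the \emph{entry}, \emph{main} and \emph{exit} hops. The entry hop is absent if $p=d'$, and the exit hop is absent if $p'=d$. The \emph{class} of the packet is the number $j\in\{1,\dots,M\}$ with $j\equiv p'-p \pmod M$. The \emph{load} of a link is the number of hops made on it. When all packets, including the self-addressed ones, take standard paths, the following properties hold.
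\begin{enumerate}
\item Each local link carries $\lambda K$ entry hops and $\lambda K$ exit hops of each class. Its load is $2\lambda KM$.
\item Each global link carries $\lambda M$ main hops of each class. Of these packets, $\lambda$ have no entry hop and $\lambda$ have no exit hop. The load of the link is $\lambda M^2$.
\end{enumerate}
Both are read off from (\ref{eq:std}). Once the class is fixed, the entry link leaves only $c'$ free, the exit link leaves only $c$ free, and the main link leaves only $p$ free.

A router $(c,d,d)$ is \emph{diagonal}. A link or edge is \emph{diagonal} if it has a diagonal end, and \emph{generic} otherwise. The set of steps $\alpha+1,\dots,\beta$ is written $(\alpha,\beta]$.

Section \ref{sec:low} proves the lower bound in Theorem \ref{thm:main}. Sections \ref{sec:big}, \ref{sec:small} and \ref{sec:mid} give the matching algorithms, one for each range of the parameters. Section \ref{sec:vec} treats source-vector routing and compares the results with earlier ones.

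\section{Lower Bounds on $D3(K,M)$}\label{sec:low}

\begin{theorem}\label{thm:low}
If an exchange of multiplicity $\lambda$ on $D3(K,M)$ takes $T$ steps, then $T\ge\lambda M^2$ and $T\ge\lambda K(2M-1)$. Moreover, for $t=1$ and $t=2$,
\begin{equation}\label{eq:wt}
T\ \ge\ \lambda\,\frac{4KM(M-1)+tKM^2-2-(2-t)K(M-2)}{2(M-1)+tK}.
\end{equation}
Consequently $T\ge\lceil\lambda\tau\rceil$.
\end{theorem}

\proof
There are $KM$ routers with $d=0$. They send $\lambda\cdot KM\cdot KM(M-1)$ packets to the other routers, and $K^2(M-1)$ links leave them. Hence $T\ge\lambda M^2$.

There are $K(2M-1)$ routers with $d=0$ or $p=0$, and $K(M-1)^2$ others. No global link leaves the first set. The local links that leave it are $(c,d,0)\to(c,d,p')$ with $d,p'\ne0$, and there are $K(M-1)^2$ of them. Hence $T\ge\lambda K(2M-1)$.

For (\ref{eq:wt}) the links are weighted. Associate the set $\{d,p\}$ with router $(c,d,p)$, and let $\rho(X,Y)$ be the size of the symmetric difference of two sets. The weight of a local link is the value of $\rho$ on the sets of its ends. This is $2$ for a generic link and $1$ for a diagonal link. A global link has weight $t$ if it is generic and $0$ if it is diagonal. The total weight of all links is
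\begin{equation}\label{eq:cap}
2KM(M-1)(M-2)+2KM(M-1)+tK^2M(M-1)=KM(M-1)\bigl(2(M-1)+tK\bigr).
\end{equation}

Consider any walk from $(c,d,p)$ to $(c',d',p')$, and put $X=\{d,p\}$, $Y=\{d,d'\}$, $Z=\{d',p'\}$. Global hops preserve the associated set, so the local hops of the walk weigh at least $\rho(X,Z)$. The second coordinate changes exactly on generic global hops, so there is at least one such hop if $d\ne d'$. Since $Y\subseteq X\cup Z$, the local hops of the standard path weigh
$$\rho(X,Y)+\rho(Y,Z)=\rho(X,Z)+2\,|(X\cap Z)\setminus Y|.$$
The standard path therefore has minimum weight unless $p=p'\notin\{d,d'\}$. That condition leaves three possibilities.
\begin{itemize}
\item $d\ne d'$. The standard path weighs $4+t$. If a walk has exactly one generic global hop, that hop is made at the set $Y$, and the walk weighs at least $4+t$. With two or more, it weighs at least $2+2t$. The saving is at most $2-t$. There are $\lambda K^2M(M-1)(M-2)$ such packets.
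\item $d=d'$ and $c\ne c'$. The standard path weighs $2$. A walk with no generic global hop can change cabinet only at a diagonal router, so it weighs at least $2$. Any other walk has at least two generic global hops and weighs at least $2t\ge2$. There is no saving.
\item $d=d'$ and $c=c'$. The saving is at most $2$. There are $\lambda KM(M-1)$ such packets.
\end{itemize}
By properties 1 and 2, the standard paths together weigh $\lambda KM(M-1)\bigl(4KM(M-1)+tKM^2\bigr)$. The hops made in one step weigh at most (\ref{eq:cap}). Subtracting the savings and dividing gives (\ref{eq:wt}).

For $t=2$ the fraction in (\ref{eq:wt}) equals
$$M^2+\frac{M(M-1)(2K-M)-1}{K+M-1},$$
which is $\tau$ when $2K=M+1$ and $K\ge3$. For $t=1$ and $(K,M)=(2,3)$ it equals $62/6=31/3$.
\qed

Weighting the links is the usual dual argument for concurrent flows \cite{SM}. Bisections of $D3(K,M)$ are counted in \cite[Corollary 1]{DraS}. The two cuts used above are much smaller sets when $M$ is large.

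\section{$D3(K,M)$ with $2K\ge M+2$}\label{sec:big}

In this range the local links are the bottleneck, and the standard paths load them too heavily. Class $M$ is therefore moved to paths of type $glg$. Paths of this type are used in \cite[\S4]{DraF} to emulate hypercube links.

\begin{theorem}\label{thm:big}
If $2K\ge M+2$, an exchange of multiplicity $\lambda$ can be performed in $\lambda K(2M-1)$ steps.
\end{theorem}

\proof
It is enough to treat $\lambda=1$ and repeat. Classes $1,\dots,M-1$ use standard paths. A packet of class $M$ has $p'=p$ and uses
$$(c,d,p)\gl(c'-c,\,p,\,d)\lo(c'-c,\,p,\,d')\gl(c',d',p),$$
where the middle hop is absent if $d=d'$. The first link determines everything except $d'$, the second everything except $c$, and the third everything except $d$. So class $M$ puts $M$ first hops and $M$ third hops on each global link, and $K$ middle hops on each local link.

Put $T=K(2M-1)$ and $m=\max(K,M)$. The hops are made in the following steps.
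$$
\begin{array}{llll}
 & \text{first hop} & \text{second hop} & \text{third hop}\\[3pt]
\text{class } j<M\quad & l:\ ((j-1)K,\ jK]\quad & g:\ (jm,\ jm+M]\quad & l:\ ((M+j-1)K,\ (M+j)K]\\[3pt]
\text{class } M & g:\ (0,\ M] & l:\ ((M-1)K,\ MK]\quad & g:\ (T-M,\ T]
\end{array}
$$
Each interval has as many steps as a link has hops of that kind, and the link serves those hops in any order. It remains to show that the intervals on a link are disjoint and that each row is in increasing order. The hypothesis gives $K\ge2$, and
\begin{equation}\label{eq:three}
M\le K(M-1),\qquad M^2\le 2K(M-1),\qquad M^2+M\le K(2M-1).
\end{equation}
The last two follow from $2K\ge M+2$ and $M\ge2$.

The local intervals partition $(0,T]$. Since $m\ge M$, the global intervals are disjoint if $(M-1)m+2M\le T$. For $m=M$ this is the third inequality in (\ref{eq:three}). For $m=K$ it says that $K\ge2$.

The row of class $M$ is in order by the first inequality in (\ref{eq:three}). For $j<M$ it is clear that $jK\le jm$, and what is left is
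$$jm+M\le(M+j-1)K.$$
For $m=K$ this is the first inequality in (\ref{eq:three}). For $m=M$ the worst case is $j=M-1$, which is the second.
\qed

\section{$D3(K,M)$ with $2K\le M$}\label{sec:small}

Here the standard paths suffice. The difficulty is that every global link other than a loop must work in every step, including the first and the last. The packets without an entry hop or an exit hop make this possible. The next lemma also allows some \emph{extra} hops, which are needed only in Section \ref{sec:mid}.

Put $u=\lambda K$ and $v=\lambda(M-1)$. For a given length $T$, define the \emph{window}
$$W(i,k)=(iu,\ T-ku].$$

\begin{lemma}\label{lem:win}
Let $K\le M-1$ and $T=\lambda M^2+y$, where $y$ is an integer with $y\ge\max(0,\lambda(2K-M))$. Suppose that a link has at most $T$ hops, all of the following kinds.
\begin{itemize}
\item Hops of class $j$, for $1\le j\le M$. Each has a window $W(i,k)$ with $i\in\{0,j\}$ and $k\in\{0,M+1-j\}$. In each class at most $v$ hops have $i\ne0$, and at most $v$ have $k\ne0$.
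\item At most $y$ extra hops, each with window $W(0,M+1)$ or $W(M,0)$.
\end{itemize}
Then the hops can be given distinct steps inside their windows.
\end{lemma}

\proof
Since $u\le v$ and $(M+1)v=\lambda M^2-\lambda<T$, no hop has an empty window. A union of windows is a disjoint union of intervals $W(i,k)$ with $0\le i,k\le M+1$. By Hall's theorem it is therefore enough to show that such an interval contains the windows of at most $T-(i+k)u$ hops. (This is the familiar test for release times and deadlines \cite{Horn}.) A window $W(i',k')$ lies in $W(i,k)$ only if $i'\ge i$ and $k'\ge k$.

The case $i=k=0$ is a hypothesis. Suppose that one of $i,k$ is zero and the other is $r\ge1$. Only $M+1-r$ classes contribute, with at most $v$ hops each. The count is at most
$$y+(M+1-r)v=T-\lambda-rv\le T-ru.$$
Now suppose that $i,k\ge1$. No extra hop contributes, and class $j$ contributes only if $i\le j\le M+1-k$. If there is such a class, the count is at most $(M+2-i-k)v$. Since $u\le v$ and $i+k\ge2$,
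$$(M+2-i-k)v+(i+k)u\le Mv+2u=\lambda M^2+\lambda(2K-M)\le T,$$
as required.
\qed

\begin{theorem}\label{thm:small}
If $2K\le M$, an exchange of multiplicity $\lambda$ can be performed in $\lambda M^2$ steps.
\end{theorem}

\proof
Let $T=\lambda M^2$. All packets use standard paths, and the links obey two rules.

\emph{Local rule.} A local link serves its entry hops in increasing order of class, in consecutive steps beginning with step $1$. It serves its exit hops in increasing order of class, in consecutive steps ending with step $T$.

\emph{Global rule.} A main hop of class $j$ is made in $W(i,k)$. Here $i=j$ if the packet has an entry hop, and $i=0$ otherwise. Likewise $k=M+1-j$ if the packet has an exit hop, and $k=0$ otherwise.

The local rule can be obeyed because the load $2\lambda KM$ is at most $T$. By property 1, it places an entry hop of class $j$ no later than step $ju$, and an exit hop of class $j$ after step $T-(M+1-j)u$. The two rules together therefore keep the hops of every packet in order. The global rule can be obeyed by property 2 and Lemma \ref{lem:win} with $y=0$.
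\qed

\section{$D3(K,2K-1)$}\label{sec:mid}

Let $M=2K-1$ with $K\ge2$. On these networks both kinds of link are bottlenecks, and load has to be passed from one kind to the other. Put
$$\eta=\tau-M^2,\qquad y=\lceil\lambda\eta\rceil,\qquad x=\lambda M-y,\qquad \mu=x-\lambda .$$
The target time is
$$T=\lceil\lambda\tau\rceil=\lambda M^2+y=2\lambda KM-x.$$
Compared with the standard loads, every local link must lose $x$ hops and no global link may gain more than $y$. Here $\eta=4/3$ for $K=2$, and $\eta=(4K^2-6K+1)/(3K-2)$ for $K\ge3$. In both cases $1\le\eta\le M-1$. Thus $\lambda\le y\le\lambda(M-1)$ and $\mu\ge0$.

\begin{theorem}\label{thm:mid}
On $D3(K,2K-1)$ with $K\ge2$, an exchange of multiplicity $\lambda$ can be performed in $\lceil\lambda\tau\rceil$ steps.
\end{theorem}

The proof starts from the standard paths and makes four kinds of change. An edge is said to gain or lose a hop when each of its two links does.

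\medskip
\noindent\emph{Omission.} Self-addressed packets do not move. Every diagonal local edge loses $\lambda$ hops.

\medskip
\noindent\emph{Shortcut.} Let $E$ be the generic local edge between $(c,d,a)$ and $(c,d,b)$. The standard paths between its ends pass through $(c,d,d)$. A shortcut at $E$ sends one packet in each direction over $E$ instead. Then $E$ gains a hop, and the two edges joining its ends to $(c,d,d)$ each lose one. Up to $\lambda$ shortcuts can be made at $E$.

\medskip
\noindent\emph{Trade.} Let $E$ be the generic local edge between $(c',d',a)$ and $(c',d',b)$, where $0\le a<b<M$. Call $\{a,b\}$ the \emph{label} of $E$. Choose cabinets $c_1,c_2$ and two packets of class $M$ with standard paths
$$
\begin{array}{l}
(c_1,a,b)\lo(c_1,a,d')\gl(c',d',a)\lo(c',d',b),\\[2pt]
(c_2,b,a)\lo(c_2,b,d')\gl(c',d',b)\lo(c',d',a).
\end{array}
$$
These packets finish by changing places across $E$. Their sources are joined by a global edge, so they can change places at the start instead:
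$$
\begin{array}{l}
(c_1,a,b)\gl(c_2,b,a)\lo(c_2,b,d')\gl(c',d',b),\\[2pt]
(c_2,b,a)\gl(c_1,a,b)\lo(c_1,a,d')\gl(c',d',a).
\end{array}
$$
Each packet makes one \emph{extra} hop, takes over the entry and main hops of the other, and has no exit hop. So $E$ loses a hop, one global edge gains a hop, and no other load changes.

\medskip
\noindent\emph{Bypass.} This is used only for $K=2$. For $d\ne p$, a packet from $(c,d,p)$ to $(c+1,d,p)$ leaves its standard path, all of whose links are diagonal. It makes two \emph{extra} hops instead,
$$(c,d,p)\gl(c,p,d)\gl(c+1,d,p).$$
If one packet from every non-diagonal router does this, every diagonal local edge loses a hop and every generic global edge gains one.

\begin{lemma}\label{lem:sched}
Suppose that these changes are applied to disjoint sets of packets, that every local link then has load at most $T$, and that every global link has at most $y$ extra hops. Then the exchange can be performed in $T$ steps.
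\end{lemma}

\proof
Use the local and global rules of Section \ref{sec:small} with the present $T$. The changes do not increase the number of entry or exit hops of any class on any link. So an entry hop of class $j$ is still made by step $ju$, and an exit hop after step $T-(M+1-j)u$. Shortcut packets take the unused steps of their links. The load bound leaves room for them.

Give the window $W(0,M+1)$ to the extra hop of a traded packet and to the first hop of a bypass. Give the window $W(M,0)$ to the second hop of a bypass. On a global link, the changes do not increase the number of main hops of a class. Nor do they increase the number that follow an entry hop, or the number that precede an exit hop. Also $K\le M-1$ and $y\ge\lambda=\lambda(2K-M)$. Hence Lemma \ref{lem:win} schedules every global link.

Only the order of the extra hops remains to be checked. Since $T\le2Mu$, a hop in $W(0,M+1)$ is made by step $(M-1)u$. This precedes $W(M,0)$, so bypasses are in order. The entry hop of a traded packet has class $M$ and lies on a generic local link. That link has kept all its $(M-1)u$ entry hops of lower class, because shortcuts remove hops only from diagonal links and the other changes involve only class $M$. The entry hop is therefore made after step $(M-1)u$.
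\qed

\begin{lemma}\label{lem:trade}
Let $h\ge0$ be an integer, and give each generic local edge $E$ an integer $w(E)$ with $0\le w(E)\le\lambda K$. Suppose that the sum of $w(E)$ over the edges of any one label is at most $K^2h$. Then $w(E)$ trades can be made at every $E$, on disjoint pairs of packets, with at most $h$ extra hops on each global link.
\end{lemma}

\proof
Trades with different labels use different packets and different global edges for their extra hops. So fix a label. The source and destination of the first packet of a trade correspond to the pair $(E,c_1)$. Those of the second correspond to $(E,c_2)$, and the global edge corresponds to $(c_1,c_2)$. These three kinds of pair may be used at most $\lambda$, $\lambda$ and $h$ times, respectively.

List the required trades, keeping those of each edge together, and assign $c_1=0,1,\dots,K-1$ cyclically along the list. Each pair $(E,c_1)$ occurs at most $\lambda$ times, and each $c_1$ occurs at most $Kh$ times.

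Now regard the trades as the edges of a bipartite multigraph, with the $E$ on one side and the values $c_1$ on the other. Split each $E$ into at most $\lambda$ vertices and each $c_1$ into at most $h$ vertices, all of degree at most $K$. By K\"onig's theorem, a bipartite multigraph of maximum degree at most $K$ has a proper edge coloring with $K$ colors. Let $c_2$ be the color. Each pair $(E,c_2)$ then occurs at most $\lambda$ times, and each pair $(c_1,c_2)$ at most $h$ times.
\qed

The splitting of vertices is the standard device for equitable edge colorings \cite{deW}.

\medskip
\noindent Proof of Theorem \ref{thm:mid}:\
The self-addressed packets are omitted. At each generic local edge $E$ there will be $z(E)$ shortcuts and $w(E)=x+z(E)$ trades, which leaves load exactly $T$ on its links. The numbers $z(E)$ must be chosen so that the diagonal local edges also lose $x$ hops and Lemma \ref{lem:trade} applies.

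\medskip
\emph{Case $K\ge3$.} Let $\sigma=y(K+M-1)-\lambda(M^2-M-1)$. This is a nonnegative integer, and substitution gives
\begin{equation}\label{eq:slack}
Ky=(M-2)x+\mu+\sigma .
\end{equation}
If $\lambda=1$, then $\sigma\ge1$. Indeed $9(4K^2-6K+1)=(3K-2)(12K-10)-11$, and $3K-2$ does not divide $11$, so $\eta$ is not an integer. Also $\eta=19/7$ for $K=3$, and $\eta\ge K$ for $K\ge4$. Hence $y\ge2\lambda$ and $\mu\le\lambda(M-3)$.

Write $K\mu=(M-3)q+r$ with $0\le r<M-3$, and put
$$(m_0,m_1)=\begin{cases}(r,\ q)&\text{if } r\le\lambda K,\\ (0,\ q+1)&\text{if } r>\lambda K.\end{cases}$$
Then $m_0\le\lambda K$ and $m_1\le\lceil K\mu/(M-3)\rceil\le\lambda K$. Since $r<2K-4$, the second line occurs only for $\lambda=1$, and in that event $M-3-r<K\le K\sigma$. So in both lines
\begin{equation}\label{eq:len}
K\mu\ \le\ m_0+(M-3)m_1\ \le\ K(\mu+\sigma).
\end{equation}

The complete graph on $\Z_M\setminus\{0\}$ has even order, so its edges split into perfect matchings $F_0,\dots,F_{M-3}$. After renaming the vertices, $F_0$ consists of the pairs $\{i,-i\}$. Make a list containing $m_0$ copies of $F_0$ and $m_1$ copies of every other matching, with equal matchings adjacent. Deal the first $K\mu$ entries cyclically to the cabinets, so that each cabinet receives $\mu$ matchings. For every matching dealt to cabinet $c$, every pair $\{i,i'\}$ in it and every $d$, make a shortcut between $(c,d,d+i)$ and $(c,d,d+i')$. This defines $z$, and
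$$z(E)\le\lceil\max(m_0,m_1)/K\rceil\le\lambda ,$$
so the packets for these shortcuts exist.

Every non-diagonal router is an end of exactly $\mu$ shortcuts. Together with the omissions, every diagonal local edge loses $\mu+\lambda=x$ hops.

Fix a label $\{a,b\}$. Since $M$ is odd, the pair $\{a-d,b-d\}$ lies in $F_0$ for exactly one $d\notin\{a,b\}$, namely $d=(a+b)/2$ in $\Z_M$. For each of the other $M-3$ values it lies in one of the other matchings. The sum of $z(E)$ over the $K(M-2)$ edges with this label is therefore at most $m_0+(M-3)m_1$. By (\ref{eq:len}) and (\ref{eq:slack}), the sum of $w(E)$ is at most
$$K(M-2)x+K(\mu+\sigma)=K^2y.$$

It remains to show that $w(E)\le\lambda K$. If $K\ge4$, then $x\le\lambda(M-\eta)\le\lambda(K-1)$, and $z(E)\le\lambda$. If $K=3$, then $r\le1$, so $(m_0,m_1)=(3\mu\bmod2,\ \lfloor3\mu/2\rfloor)$. Both numbers are at most $3\mu/2$, so $z(E)\le\lceil\mu/2\rceil$. Also $x\le16\lambda/7\le7\lambda/3$, which gives $\mu/2\le3\lambda-x$. The right side is an integer, so $x+z(E)\le3\lambda$.

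Lemma \ref{lem:trade} with $h=y$, followed by Lemma \ref{lem:sched}, completes this case.

\medskip
\emph{Case $K=2$.} Now $M=3$, $y=3\lambda-x$ and $\lambda\le x\le5\lambda/3$. Each drawer has one generic local edge. Put
$$z=\min(x-\lambda,\ 2\lambda-x),\qquad f=x-\lambda-z.$$
Both lie between $0$ and $\lambda$. Make $z$ shortcuts at every generic local edge and $f$ bypasses from every non-diagonal router. Every diagonal local edge loses $\lambda+z+f=x$ hops. The number $w=x+z$ is at most $2\lambda$, and $x\le5\lambda/3$ gives
$$w+2f=\max(2x-\lambda,\ 4x-4\lambda)\le6\lambda-2x=2y.$$
Each label belongs to two edges, and $2w\le4(y-f)$. So Lemma \ref{lem:trade} applies with $h=y-f$. Traded packets have $d'\ne d$, while the other three changes use packets with $d'=d$, so no packet is used twice. A global link has at most $h+f=y$ extra hops, and Lemma \ref{lem:sched} applies.
\qed

Theorems \ref{thm:low}, \ref{thm:big}, \ref{thm:small} and \ref{thm:mid} together prove Theorem \ref{thm:main}.

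\section{$D3(K,M)$ with Source-Vector Routing}\label{sec:vec}

The optimal algorithms above let packets wait, and the algorithms of \cite{DraS,DraF} use no queues. This section shows that little time is lost under the stricter rules.

A packet with source-vector $(\gamma,\pi,\delta)\in\Z_K\times\Z_M\times\Z_M$ uses local port $\delta$, global port $\gamma$ and local port $\pi$ in three consecutive steps. It goes from $(c,d,p)$ to $(c+\gamma,p+\delta,d+\pi)$ along the standard path. As in \cite{DraS}, local port $0$ holds the packet for one step. A \emph{round} is a set of vectors, any two of which differ in all three coordinates. A round is launched by all routers at once. Every port induces a permutation of the routers, so packets launched together with the same vector never meet. A link conflict thus requires two different launches of vectors to use the same port in the same step.

\begin{theorem}\label{thm:vec}
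Let $K\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(a)] The $KM^2$ source-vectors can be partitioned into $KM^2/\min(K,M)$ rounds, and not into fewer.
\item[(b)] An exchange of multiplicity $\lambda$ can be performed by source-vector routing, without link conflicts or queues, in $\lambda\max(M^2,2KM)+2$ steps. Any schedule in which every router sends every vector $\lambda$ times takes at least $\lambda\max(M^2,2KM)$ steps.
\end{enumerate}
\end{theorem}

\proof
(a) A round has at most $\min(K,M)$ vectors. If $K\le M$, use the $M^2$ rounds
$$R(\alpha,\beta)=\{(i,\ \alpha+i,\ \beta+i):0\le i<K\},\qquad\alpha,\beta\in\Z_M.$$
If $K\ge M$, use the $KM$ rounds $\{(\gamma+i,\ \alpha+i,\ i):0\le i<M\}$ with $\gamma\in\Z_K$ and $\alpha\in\Z_M$.

(b) The lower bound is the largest load in properties 1 and 2. Call a sequence of rounds a \emph{chain} if no $\pi$ of one round equals a $\delta$ of the next. Given a chain of $N$ rounds, launch the first $\lceil N/2\rceil$ in steps $1,3,5,\dots$ and the rest in steps $2,4,6,\dots$. In any step, one round at most uses global ports. The local ports are used by the round just launched and by the round launched two steps earlier, and these are consecutive in the chain. So there is no conflict, and the last packet arrives in step $N+2$. It is now enough to find a periodic chain, of period $\max(M^2,2KM)$, that contains every vector once per period.

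Suppose that $2K\le M$. Repeat an Euler circuit of the complete digraph with loops on $\Z_M$. This gives a sequence $e_t$ of period $M^2$ in which every ordered pair occurs once per period as $(e_t,e_{t+1})$. Take $R_t=R(e_{t+1}+K,\ e_t)$. The values of $\delta$ in $R_{t+1}$ are $e_{t+1}+\{0,\dots,K-1\}$, and the values of $\pi$ in $R_t$ are $e_{t+1}+\{K,\dots,2K-1\}$. These sets are disjoint.

Suppose that $2K>M$. Define cyclic intervals of $\Z_M$ by
$$I_0=\{0,\dots,\lceil M/2\rceil-1\},\qquad I_{t+1}=\Z_M\setminus(I_t+t).$$
Each has at most $\lceil M/2\rceil\le K$ elements. List the elements of $I_t$ as $\delta_0<\delta_1<\cdots$, using least nonnegative residues, and take
$$R_t=\bigl\{\bigl(\lfloor t/(2M)\rfloor+i,\ \ \delta_i+t,\ \ \delta_i\bigr):0\le i<|I_t|\bigr\}.$$
These are rounds, and they form a chain by the definition of $I_{t+1}$.

The set $I_{t+M}$ is obtained from $I_t$ by taking the complement $M$ times and translating by $M(M-1)/2$. If $M$ is odd, the translation is zero in $\Z_M$. If $M$ is even, it is $M/2$, and $I_t$ is an interval of length $M/2$. In both cases $I_{t+M}$ is the complement of $I_t$. So $I_t$ has period $2M$ and $R_t$ has period $2KM$. For each pair $(\pi,\delta)$, exactly one $t$ with $0\le t<2M$ satisfies $t\equiv\pi-\delta\pmod M$ and $\delta\in I_t$. The rounds $R_{t+2Mq}$, for $0\le q<K$, then supply this pair once with each $\gamma$.
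\qed

The ratio of $\max(M^2,2KM)$ to $\tau$ is at most $2M/(2M-1)$, by the first two bounds of Theorem \ref{thm:low}. So the pipeline in (b) is within that factor, plus two steps, of the unrestricted optimum.

The table compares numbers of steps for $\lambda=1$. With $s=\gcd(K,M)$, the doubly-parallel algorithm of \cite[\S3]{DraF} can be pipelined in $2KM^2/s$ steps, or in $KM^2/s+KM$ steps if $s\le M/2$.\footnote{The second count is the one derived in \cite{DraF}, from $KM^2/s$ rounds and $KM$ delays. The summary there prints it with a further division by $s$. That appears to be a misprint: for $K=s\ge2$ and $M=2s$ it gives $6s$, which is below the bound $M^2$ of Theorem \ref{thm:low}.} The smaller applicable count is shown. It omits the start-up steps, which the last two columns include.
$$
\begin{array}{lrrrr}
\text{network} & s & \quad\text{doubly-parallel} & \quad\text{Theorem \ref{thm:vec}(b)} & \quad\text{optimum}\\[3pt]
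D3(4,8) & 4 & 96 & 66 & 64\\
D3(7,16) & 1 & 1904 & 258 & 256\\
D3(8,15) & 1 & 1920 & 242 & 235\\
D3(11,11) & 11 & 242 & 244 & 231\\
D3(12,16) & 4 & 960 & 386 & 372\\
D3(15,16) & 1 & 4080 & 482 & 465
\end{array}
$$
For relatively prime parameters, Draper also proposes working inside a subnetwork whose parameters have a common factor. His estimate for $D3(7,16)$ by that method is $569$ rounds.

Some general results also apply to $D3(K,M)$. Leighton, Maggs and Rao \cite{LMR} schedule given paths in time proportional to congestion plus dilation. For the standard paths this gives the right order of magnitude, with an unspecified constant. Faber and Streib \cite[Corollary 5]{FS} give an exchange without waiting in $3\Delta^2+2\Delta+1$ steps on any $\Delta$-regular digraph of diameter three. Here $\Delta=K+M-1$, and their count exceeds $3\tau$. The rounds in Theorem \ref{thm:vec}(a) shift all coordinates together, as their Lemma 2 does. Serving entry hops before exit hops is in the spirit of the farthest-distance-first rule that they analyze. Basu et al.\ \cite{Basu} compute schedules for individual networks by linear programming, with divisible messages. For the hypercube, optimal all-port exchanges go back to \cite{JH,Ber}.

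\section{Conclusion}

The following statements have been proved for an exchange of multiplicity $\lambda$ on $D3(K,M)$ with $M\ge2$, all ports active and one packet per link per step. The first three allow packets to wait at routers.
\begin{enumerate}
\item If $2K\le M$, the global links decide the time, and it is exactly $\lambda M^2$.
\item If $2K\ge M+2$, the local links decide the time, and it is exactly $\lambda K(2M-1)$.
\item If $2K=M+1$, the time is exactly the weighted bound (\ref{eq:wt}) rounded up, with $t=2$ for $K\ge3$ and $t=1$ for $K=2$.
\item With source-vectors and no queues, $\lambda\max(M^2,2KM)+2$ steps suffice. In the count of rounds, $\gcd(K,M)$ can be replaced by $\min(K,M)$.
\end{enumerate}
The performance of an all-to-all exchange therefore gives no reason to choose $K$ and $M$ with a common factor. In particular, cabinets can be added to a machine, up to $K=\lfloor M/2\rfloor$, without lengthening the exchange by a single step.

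\end{document}
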